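# Convergence of Convolutional GAN Training for Unsupervised Speech Recognition on Isotropic Stationary Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (ASR-U) systems are usually trained against a convolutional discriminator, which makes the generator's objective non-convex. Existing convergence theory covers only discriminators that score each position separately, and these see nothing but unigram frequencies in a stationary language. We prove convergence to the true recognizer for a discriminator that reads $N$-grams.

We consider segmented, quantized speech with a deterministic phoneme map, bounded dependence, and symbol frequencies within a constant factor of uniform. The discriminator is in the neural tangent kernel regime, and is reset and briefly trained in each round. The generator takes projected gradient steps from a small perturbation of the best constant generator. Under a spectral condition that we call isotropy, training converges whenever this perturbation has a sufficiently positive component along one direction. Random stationary Markov languages of large constant order are isotropic with high probability. On them, polynomially many utterances and steps give zero phoneme error with probability at least $1/2-o(1)$, and the better of two opposite runs succeeds with probability $1-o(1)$.

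For one-to-one maps and exact statistics, we also treat a softmax generator with normalized embeddings and a covariance discriminator. From a small initialization of favorable sign, it converges for almost every stationary language.

## 1 Introduction

An ASR-U system learns to transcribe speech from two corpora, one spoken and one written, that share no sentences. Systems such as wav2vec-U (Baevski et al., 2021) do this with a generative adversarial network (GAN) whose discriminator slides a window along the phoneme sequence. Training often works, but some runs fail. Wang et al. (2023) asked whether the GAN objective accounts for the successes, and what part the randomness of training plays. They proved convergence for *decomposable* discriminators, which are sums of functions of single positions, and left the general dynamic open.

The decomposable case leaves the main difficulty untouched. Its loss is a convex quadratic in the generator matrix, and it identifies the recognizer only if the unigram distribution varies enough with position. A convolutional discriminator instead uses the dependence between nearby symbols. Its loss is a non-convex polynomial, and a generator that ignores its input is a critical point. To our knowledge, no earlier result shows that gradient training of such a loss reaches the true recognizer from an uninformed start.

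This paper proves such a result for segmented, quantized speech.

- **A sufficient condition.** For regular languages that are isotropic, projected gradient training from a small initialization of favorable sign converges to the true generator (Theorem 1).
- **Random languages.** Random stationary languages of large constant order satisfy the condition (Theorem 2). This gives polynomial sample and iteration bounds where the positional unigram matrix has rank one (Corollary 1).
- **Softmax generators.** For one-to-one maps and exact statistics, a normalization computed from each corpus separately extends convergence to a softmax generator on almost every language. This result uses a covariance discriminator and is not quantitative (Theorem 3).

In each case the random seed has to supply only one correct sign.

## 2 Problem formulation

**General formulation.** There are $d$ speech units and $k$ phonemes. Speech is a stationary process with $N$-gram distribution $P$, where $N\ge2$, and unigram distribution $p$. A generator is a row-stochastic matrix $O\in\mathbb R^{d\times k}$. Applied independently at each position, it produces the $N$-gram distribution
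$$Q(O)=(O^\top)^{\otimes N}P .$$
The text has $N$-gram distribution $Q^*=Q(O^*)$ and unigram distribution $q^*$, for an unknown generator $O^*\in\{0,1\}^{d\times k}$. The phoneme error rate (PER) of $O$ is zero if the largest entry of every row is the one selected by $O^*$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The matrix $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. Derivatives in $O$ are taken within the space of matrices with unit row sums.

**GAN-based ASR-U.** The discriminator applies a function $f$ to every window of $N$ phonemes. The game is
$$\min_O\max_f\ \mathbb E_{Q^*}\,a(f(Y))-\mathbb E_{Q(O)}\,b(f(Y)),$$
where $a$ and $b$ are smooth and scaled so that $a'(0)=b'(0)=1$. This includes the maximum mean discrepancy (MMD) and Jensen–Shannon objectives. We take the neural tangent kernel (NTK) of $f$ to be
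$$K(y,y')=\sum_{S\subseteq[N]}c_S\,\mathbb 1[y_S=y'_S],\qquad c_S\ge0,\qquad \sum_{|S|=1}c_S=1. \tag{1}$$
The NTK of a two-layer ReLU network on the concatenated one-hot vectors is a power series, with nonnegative coefficients, in the number of agreeing positions. Up to scale it therefore has the form (1), with $c_S>0$ depending only on $|S|$ and $N$. We call it the *ReLU kernel*.

Each round resets $f$ to zero, trains it for time $\eta$, and then updates the generator:
$$\partial_\tau f=K\big(\hat Q^*\odot a'(f)-\hat Q(O_t)\odot b'(f)\big),\qquad
O_{t+1}=\mathrm{Proj}\Big(O_t+\tfrac{\nu}{\eta}\nabla_O\langle \hat Q(O),b(f)\rangle\big|_{O_t}\Big). \tag{2}$$
Hats denote empirical distributions, and Proj is the Euclidean projection onto the set of generators.

The generator kernel of Wang et al. (2023) is an average over Gaussian initializations, so by symmetry it is a multiple of $\Pi$. With that kernel, $O$ follows the Euclidean gradient. Eq. (2) is the same dynamic in discrete time, with a projection that keeps $O$ nonnegative.

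Let $Q_S$ be the marginal of $Q$ on $S$. Then (2) can be written as
$$O_{t+1}=\mathrm{Proj}\big(O_t-\nu\nabla\mathcal L(O_t)+\nu e_t\big),\qquad
\mathcal L(O)=\tfrac12\sum_Sc_S\,|Q_S(O)-Q_S^*|^2. \tag{3}$$
The error $e_t$ is zero for the MMD objective with exact distributions. Appendix A.3 bounds it in general.

**Theoretical questions.** Let $O^\circ=\mathbf 1q^{\circ\top}$ minimize $\mathcal L$ among generators that ignore their input. It depends on the text alone. We ask two questions. When does (3), started near $O^\circ$, reach $O^*$? How many utterances and steps does this take?

With a decomposable discriminator, $O^\circ$ already has zero loss on every stationary language. Any answer must therefore use the non-convex terms.

## 3 Theoretical analysis of ASR-U training

### 3.1 Convergence of training: a sufficient condition

**Assumption 1 (regularity).** For a constant $\kappa\ge1$, each phoneme has between $1$ and $\kappa$ speech units, $1/(\kappa d)\le p_x\le\kappa/d$ for all $x$, and $\mathcal L(\mathbf 1q^{*\top})\le\kappa/k^2$.

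The last condition bounds the dependence in the text. A pair of positions with bounded $\chi^2$ divergence from independence contributes $O(k^{-2})$ to that loss.

For $A\subseteq[N]$ with $|A|\ge2$, and for $M\in\mathbb R^{d\times d}$, define
$$T_A=\mathbb E\bigotimes_{i\in A}(\mathbf e_{X_i}-p),\qquad F(M)=\sum_{|A|\ge2}c_A\langle T_A,M^{\otimes A}T_A\rangle ,$$
where $\mathbf e_x$ is the one-hot vector of $x$. The function $F$ measures how much the spoken language resembles its image under $M$. Isotropy asks that this depend mostly on the trace of $M$. Put $\Delta^*=\Pi O^*$, $D=|\Delta^*|^2$ and $M^*=\Delta^*\Delta^{*\top}$.

**Assumption 2 ($\theta$-isotropy).** For a constant $B$, there are $0<\lambda\le B/k^3$ and $\psi(x)=x^2+\sum_{r=3}^N\psi_rx^r$, with $0\le\psi_r\le B$, such that the following hold for
$$R(M)=F(M)-\lambda D\,\psi\big(\operatorname{tr}(\Pi M)/D\big).$$

1. $|\nabla^2R(M)[M_1,M_2]|\le\theta\lambda|M_1||M_2|$ whenever $\|M\|\le3\kappa^3$.
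2. $\|\nabla R(M^*)\|\le\theta\lambda$.
3. Every unfolding of every $T_A$, with one slot indexing the rows, has operator norm at most $B\sqrt\lambda$.

The number $\lambda$ is the strength of the pairwise dependence. For the pair terms, the first condition says that the lagged covariance matrices form a quantum expander. The tolerance $\theta$ will be a constant that does not shrink with $k$.

Throughout, $C$ and $c$ denote positive constants depending only on $\kappa$. The symbol $\lesssim$ hides constants that may also depend on $N$, $B$ and the kernel. These parameters are fixed, $k$ is sufficiently large in terms of them, and $o(1)$ refers to $k\to\infty$. There is a constant $\theta_0>0$, depending only on $\kappa$, for which the next two results hold.

**Lemma 1.** Under Assumptions 1 and 2 with $\theta\le\theta_0$, the generator $O^\circ$ is unique and is an interior critical point of $\mathcal L$. The operator $-\nabla^2\mathcal L(O^\circ)$ has one eigenvalue $\mu\in[\lambda/3,3\lambda]$, and its other eigenvalues are at most $\lambda/12$. The unit eigenvector $U$ for $\mu$ can be oriented so that $\langle U,\Delta^*\rangle\ge|\Delta^*|/3$.

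The fastest way out of the saddle therefore points partly toward the true generator, or partly away from it. Our main theorem shows that the first kind of exit leads all the way to $O^*$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $\theta\le\theta_0$. Put $\omega=\lambda k^{-N-1}$, and let $0<\nu\le k^{-N-1}$ and $0<\varepsilon\le\omega^{18}$. Suppose that
$$|O_0-O^\circ|\le\varepsilon,\qquad \langle O_0-O^\circ,U\rangle\ge\omega\varepsilon,\qquad |e_t|\le\delta\le\varepsilon\lambda\omega^4\ \text{ for all }t .$$
Then there is $t_1\le C(\nu\lambda)^{-1}\log(1/\varepsilon)$ such that the iterates (3) satisfy
$$|O_t-O^*|^2\ \lesssim\ k\,e^{-c\nu\lambda\omega(t-t_1)}+\frac{\delta^2}{\lambda^2\omega}\qquad\text{for all }t\ge t_1 .$$
In particular, the PER becomes zero and stays zero. If $\delta=0$, then $O_t\to O^*$.

The difficulty lies between the saddle and the neighborhood of $O^*$. There the nonnegativity constraints can be active, and isotropy gives no useful bound on individual entries of the gradient. We show that the total distance traveled is bounded by a multiple of the square root of the decrease in loss. This keeps the generator correlated with $O^*$. The correlation in turn keeps the gradient large enough to maintain the distance bound. The proofs are in Appendices A.1 and A.2.

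### 3.2 Finite-sample convergence on random languages

Every stationary $N$-gram distribution has the expansion
$$P=p^{\otimes N}+\sum_{|A|\ge2}T_A\otimes p^{\otimes([N]\setminus A)}, \tag{4}$$
in which $T_A$ is unchanged by translating $A$. We obtain a random language by drawing these coefficients.

**Definition 1 (random stationary language).** Fix $p$ and $O^*$ satisfying the first two conditions of Assumption 1. In (4), set $T_A=\sigma_A\Pi^{\otimes A}G_A$, where $G_A$ is a tensor of independent uniform signs and $0\le\sigma_A\le\sigma_0d^{-|A|}$. Translates of $A$ share $\sigma_A$ and $G_A$, and the tensors are otherwise independent. The constant $\sigma_0>0$ is sufficiently small in terms of $N$, $\kappa$ and the kernel.

For $\sigma_0<(1+2\kappa)^{-N}$, all entries of $P$ are positive. Its marginals on the first and last $N-1$ positions agree. It is therefore the $N$-gram distribution of a stationary Markov chain of order $N-1$.

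Define the weight of lag $j$ and the effective number of lags by
$$w_j=\sum_{A=\{i,i+j\}}c_A\sigma_A^2,\qquad w=\sum_jw_j,\qquad N_{\rm eff}=w^2\Big/\sum_jw_j^2 .$$

**Theorem 2.** Suppose $w>0$ and $\sigma_A^2d^{|A|}\le B_0wd^2$ for all $A$, with $B_0$ fixed. With probability $1-o(1)$, the random stationary language satisfies Assumptions 1 and 2 with $\lambda=wD$, $\theta\le C/\sqrt{N_{\rm eff}}$, and $B$ independent of $k$.

**Corollary 1.** Take the ReLU kernel, $\sigma_A=\sigma_0d^{-|A|}$, and a fixed $N\ge N_0(\kappa)$. Suppose we have $n$ independent spoken utterances and $n$ independent written ones, of a fixed length at least $N$. Start (2) at $\mathbf 1\hat q^\top+\frac\varepsilon2\Xi$. Here $\mathbf 1\hat q^\top$ is the best constant generator for the empirical text, and $\Xi$ is a uniformly random unit matrix with zero row sums.

There are choices of $n$, $1/\eta$, $1/\nu$, $1/\varepsilon$ and $T$, all polynomial in $k$ with exponents depending on $N$, for which the following hold.

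1. With probability at least $1/2-o(1)$, the PER is zero at every step $t\ge T$.
2. If we train with both $\Xi$ and $-\Xi$ and keep the run with smaller empirical loss at step $T$, its PER is zero with probability $1-o(1)$.

Both results are proved in Appendix A.3.

### 3.3 Training dynamic of a softmax generator

A language that is not isotropic can be normalized. In this subsection $d=k\ge3$, $O^*$ is a permutation, and all statistics are exact. Assumptions 1 and 2 are dropped, and $k$ need not be large.

Let $C_j^X$ and $C^Y_j$, for $1\le j<N$, be the lag-$j$ covariance matrices of the one-hot speech and text sequences. We regard them as operators on $\mathbf 1^\perp$. Inverses and square roots are taken on that space.

**Definition 2.** A tuple $(C_j)$ is *indecomposable* if there are no nonzero complex subspaces $\mathcal E,\mathcal F$ of $\mathbf 1^\perp$ with $\dim\mathcal E+\dim\mathcal F=k-1$ and $u^\top C_jv=v^\top C_ju=0$ for all $u\in\mathcal E$, $v\in\mathcal F$ and $j$.

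**Lemma 2.** For $N\ge3$, Lebesgue-almost every stationary $N$-gram distribution has indecomposable covariances. For each indecomposable tuple there is a unique $\Sigma\succ0$ with
$$\textstyle\sum_j\big(C_j\Sigma C_j^\top+C_j^\top\Sigma C_j\big)=\Sigma^{-1}.$$

Compute $\Sigma_X$ from the speech and $\Sigma_Y$ from the text. Take the generator
$$O=\operatorname{softmax}\big(\Sigma_X^{1/2}\,\Theta\,\Sigma_Y^{-1/2}+\mathbf 1\zeta^\top\big),$$
with softmax applied to each row, weights $\Theta=\Pi\Theta\Pi$, and bias $\zeta$.

The discriminator centers its one-hot inputs by their batch mean, embeds them with $\Sigma_Y^{1/2}$, and applies one bilinear form for each lag. With resetting and the MMD objective, $(\Theta,\zeta)$ follows the gradient flow of
$$\tilde{\mathcal L}=\tfrac12\sum_j\big|\Sigma_Y^{1/2}\big(O^\top C_j^XO-C_j^Y\big)\Sigma_Y^{1/2}\big|^2 .$$

**Theorem 3.** Suppose the text covariances are indecomposable. Fix $(\Theta_0,\zeta_0)$, and start the flow at $\varepsilon(\Theta_0,\zeta_0)$.

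1. If $\langle\Theta_0,O^*\rangle>0$, then $O_t\to O^*$ for all sufficiently small $\varepsilon>0$.
2. If $\langle\Theta_0,O^*\rangle<0$, then $\inf_t\big|O_t-(\mathbf 1\mathbf 1^\top-O^*)/(k-1)\big|\to0$ as $\varepsilon\to0$.

For centered Gaussian weights, each case has probability $1/2$. In the second, training first drives the probability of every correct label close to zero. The proofs are in Appendix A.4.

## 4 Related works

**Theory of ASR-U.** The closest work is Wang et al. (2023), from which we take the matrix model of the generator, the NTK framework and discriminator resetting. Their convergence theorem assumes a decomposable discriminator. Yang et al. (2026) bound the classification error by a distribution mismatch when the positional unigram matrix has full column rank. Wang et al. (2025) prove a guarantee for minimizers of an entropy-constrained objective. Neither of the last two analyzes training.

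**Matching $N$-gram statistics.** Liu et al. (2017) and Yeh et al. (2019) train unsupervised classifiers by matching $N$-grams, and Wang et al. (2024) combine skip-grams with positional unigrams. The evidence that training reaches the right solution in these works is empirical. For graph matching, Fan et al. (2019) analyze gradient descent on a convex quadratic relaxation, which is a different objective from (3).

**Techniques.** Several ingredients of our proofs come from earlier work.

- The reduction of an NTK discriminator to a kernel distance is due to Franceschi et al. (2022).
- The view of small initialization as an implicit spectral method appears in Stöger and Soltanolkotabi (2021).
- Lemma 5 plays the role of the regularity condition of Candès et al. (2015), and our distance bound adapts Łojasiewicz's argument for the length of gradient trajectories.
- Random quantum expanders are studied by Hastings (2007), Pisier (2012), and Lancien and Youssef (2023). The moment argument in Appendix A.3 follows Haagerup and Thorbjørnsen (1999) and Pisier (2012).
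- The normalization in Lemma 2 is a symmetric form of the operator scaling of Gurvits (2004). Covariance discriminators appear in Mroueh et al. (2017).

## 5 Conclusion

For regular isotropic languages, the non-convex objective induced by a convolutional discriminator leads projected gradient training from a small initialization of favorable sign to the true recognizer. No positional information or auxiliary loss is needed, and the class includes random stationary languages of large constant order. The analysis suggests two practical measures: pair each small initialization with its negative, and normalize embeddings using lagged covariances.

## 6 Limitations

We assume known segment boundaries, discrete units and a deterministic true map. Theorem 1 concerns projected gradient steps with a discriminator that is reset in every round. For the Jensen–Shannon objective, the discriminator must also be trained briefly enough to stay near its linearization. We do not prove that an unnormalized softmax generator converges.

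Our conditions are sufficient, and we do not claim that they are necessary. In particular, we do not determine the final outcome of a run with the unfavorable sign. The polynomial exponents are large, and Theorem 3 gives no explicit bound on $\varepsilon$.

We report no experiments and have not tested isotropy on natural language. Wang et al. (2024) found on TIMIT that pairwise skip-grams without positional unigrams performed poorly, with a different loss and initialization.

## A Proofs of theoretical results

### A.1 The loss landscape

We may take $\theta=\theta_0$, so that every $o(1)$ term is eventually smaller than $\theta$. For a generator $O$, write
$$q=O^\top p,\quad \beta=|q-q^*|,\quad \Delta=\Pi O,\quad m=\langle\Delta,\Delta^*\rangle/D,\quad \ell(q)=\mathcal L(\mathbf 1q^\top).$$
The *gain* of $O$ is $\mathcal G=\mathcal L(O^\circ)-\mathcal L(O)$. A star marks the value of a quantity at $O^*$. Sums over $S$ run over $|S|\ge2$.

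The column sums of $O^*$ are at most $\kappa$. Hence $d-\kappa\le D\le d$, and $m\ge-\kappa/D$ for every generator. Any two generators are within $\sqrt{2d}\le2\sqrt D$ of each other.

Applying $O^\top$ to each slot of (4) gives
$$Q_S=q^{\otimes S}+E_S+Y_S,\qquad Y_A=(\Delta^\top)^{\otimes A}T_A,\qquad E_S=\sum_{A\subsetneq S,\ |A|\ge2}Y_A\otimes q^{\otimes(S\setminus A)} .$$
Put $Z_S=E_S+Y_S$. The single-position terms of $\mathcal L$ sum to $\beta^2/2$.

Let $\mathcal R$ be the convex set of generators with $\beta^2\le2\ell(q^*)+\lambda$. It contains $O^*$ and every generator with $\mathcal G\ge0$. On $\mathcal R$, Assumption 1 gives $q_y\le\kappa^2/d+2\sqrt\kappa/k$. The column sums of $O$ are then at most $\kappa d\,q_y\le3\kappa^3$. Since the row sums are one,
$$\|\Delta\|^2\le\|O\|^2\le3\kappa^3,\qquad |q|\lesssim k^{-1/2}.$$
So Assumption 2 applies on the convex hull of $0$, $M^*$, $\Delta\Delta^{*\top}$ and $\Delta\Delta^\top$.

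If matrices $A_i$ act on the slots of $T_A$, then for any slot $j$,
$$\big|(\textstyle\bigotimes_iA_i)T_A\big|\le B\sqrt\lambda\,|A_j|\prod_{i\ne j}\|A_i\|. \tag{5}$$
On $\mathcal R$ this gives
$$|Y_A|,\,|Z_S|\lesssim\sqrt\lambda\min(|\Delta|,|\Delta|^2),\qquad \ell(q^*)\lesssim\lambda k,\qquad \beta,\,|Y_A|\lesssim\sqrt{\lambda k}\lesssim1/k. \tag{6}$$

Let $\|Z\|_{(j)}$ be the operator norm of the $j$th unfolding of a tensor $Z$. Moving the factor $\Delta^\top$ in slot $j$ onto $Z$ and applying (5) gives
$$|\langle Z,Y_A\rangle|\lesssim\sqrt\lambda\,|\Delta|^2\,\|Z\|_{(j)}\qquad(j\in A). \tag{7}$$

**Lemma 3.** On the probability vectors with $\beta^2\le2\ell(q^*)+\lambda$, the Hessian of $\ell$ lies between $I/2$ and $2I$. The minimizer $q^\circ$ is unique, $|q^\circ-q^*|\lesssim\sqrt\lambda$, and $q_y^\circ\ge q^*_y/2$ for all $y$.

*Proof.* We have $\ell(q)=\beta^2/2+\frac12\sum_Sc_S|q^{\otimes S}-Q_S^*|^2$. The Hessian of each term in the sum has norm $\lesssim|q|^2+|q^{\otimes S}-Q_S^*|\lesssim1/k$, which proves the first claim.

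Every minimizer lies in the stated set, because $\ell\ge\beta^2/2$. By (6), $|\nabla\ell(q^*)|\lesssim k^{-1/2}\sqrt{\lambda k}=\sqrt\lambda$. Strong convexity now gives uniqueness and the distance bound. Finally, $\sqrt\lambda\lesssim k^{-3/2}$, whereas $q_y^*\ge1/(\kappa^2k)$. ∎

**Lemma 4.** On $\mathcal R$,
$$\mathcal G=F(\Delta\Delta^{*\top})-[\ell(q)-\ell(q^\circ)]-\tfrac12\sum_Sc_S|Z_S|^2+o(1)\big(|q-q^\circ|^2+\lambda|\Delta|^2\big). \tag{8}$$
Consequently,
$$\mathcal G\le\lambda D\,\psi(m)+C\theta\lambda|\Delta|^2-\tfrac18|q-q^\circ|^2. \tag{9}$$

*Proof.* Expanding the squares gives
$$\ell(q)-\mathcal L(O)=\sum_Sc_S\Big[\langle q^{*\otimes S}-q^{\otimes S},Z_S\rangle+\langle Z_S^*,E_S\rangle+\langle E_S^*,Y_S\rangle+\langle Y_S^*,Y_S\rangle-\tfrac12|Z_S|^2\Big].$$
The fourth terms sum to $F(\Delta\Delta^{*\top})$. We bound the first three.

The first is $\lesssim k^{-1/2}\beta|Z_S|$. By (6) and Lemma 3, this is $\lesssim k^{-1/2}\big(|q-q^\circ|\sqrt\lambda|\Delta|+\lambda|\Delta|^2\big)$.

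Each summand of the second has the form $\langle Z,Y_A\rangle$, where $Z$ is $Z_S^*$ contracted with $q$ in at least one slot. All unfoldings of $Y^*_S$ have norm $\lesssim\sqrt\lambda$, and $|E_S^*|\lesssim\sqrt\lambda$. So $\|Z\|_{(j)}\lesssim k^{-1/2}\sqrt\lambda$.

In the third, each summand $Y_A^*\otimes q^{*\otimes(S\setminus A)}$ of $E_S^*$ has unfolding norm $\lesssim k^{-1/2}\sqrt\lambda$ at any $j\in A$. By (7), the second and third terms are both $\lesssim k^{-1/2}\lambda|\Delta|^2$. This proves (8).

Both $R$ and $\nabla R$ vanish at zero, so $|R(\Delta\Delta^{*\top})|\le C\theta\lambda|\Delta|^2$. Also $\ell(q)-\ell(q^\circ)\ge|q-q^\circ|^2/4$. These two bounds give (9). ∎

*Proof of Lemma 1.* By Lemma 3, $O^\circ$ is unique and interior. It is critical because $\mathcal L(O)-\ell(q)$ is at least quadratic in $\Delta$.

Put $\mathcal H=-\nabla^2\mathcal L(O^\circ)$. A neighborhood of $O^\circ$ lies in $\mathcal R$, so expanding (9) to second order gives
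$$\tfrac12\langle W,\mathcal HW\rangle\le\lambda\langle W,\Delta^*\rangle^2/D+C\theta\lambda|W|^2. \tag{10}$$
The largest eigenvalue $\mu$ is therefore at most $3\lambda$, and the second largest is at most $2C\theta\lambda\le\lambda/12$.

Take $W=O^*-\mathbf 1q^{*\top}$. Along $O^\circ+xW$ we have $q=q^\circ$ and $\Delta=x\Delta^*$. By (8), $\frac12\langle W,\mathcal HW\rangle\ge(1-C\theta)\lambda D$. Since $|W|^2\le4D$, we get $\mu\ge\lambda/3$. Substituting $U$ into (10) gives $\langle U,\Delta^*\rangle^2\ge D/9$. ∎

Write $V=O^*-O$, $\bar V=\Pi V$ and $g=-\nabla\mathcal L(O)$.

**Lemma 5.** If $O\in\mathcal R$ and $m\ge0$, then
$$\langle g,V\rangle\ge\beta^2/2+\lambda\big(\psi'(m)-C\theta\big)|\bar V|^2. \tag{11}$$
If in addition $\mathcal G\ge0$, then
$$\langle g,V\rangle\ge\lambda\psi'(m)|\bar V|^2-C\theta\lambda\sqrt D\,|\Delta|. \tag{12}$$

*Proof.* Let a dot denote the derivative in the direction $V$. Then
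$$\langle g,V\rangle=\beta^2-\sum_Sc_S\langle Q_S-Q_S^*,\dot Q_S\rangle .$$

*The main term.* Put $J=-\sum_Sc_S\langle Y_S-Y_S^*,\dot Y_S\rangle$. This is the derivative of $F(\Delta\Delta^{*\top})-\frac12F(\Delta\Delta^\top)$. Since $F(M)=F(M^\top)$,
$$J=\big\langle\nabla F(\Delta\Delta^{*\top})\Delta^*-\nabla F(\Delta\Delta^\top)\Delta,\ \bar V\big\rangle .$$
With $s=|\Delta|^2/D$, the part of $F$ given by $\psi$ contributes
$$\lambda\psi'(m)|\bar V|^2+\lambda D\big(\psi'(m)-\psi'(s)\big)(m-s).$$
The second summand is nonnegative, because $\psi'$ increases on $[0,\infty)$.

The remainder contributes $\langle\Upsilon,\bar V\rangle$, where $\Upsilon=\nabla R(\Delta\Delta^{*\top})\Delta^*-\nabla R(\Delta\Delta^\top)\Delta$. Since $\nabla R(0)=0$, we have $|\Upsilon|\le C\theta\lambda|\Delta|$. We can also write
$$\Upsilon=[\nabla R(\Delta\Delta^{*\top})-\nabla R(M^*)]\Delta^*-[\nabla R(\Delta\Delta^\top)-\nabla R(M^*)]\Delta+\nabla R(M^*)\bar V,$$
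which gives $|\Upsilon|\le C\theta\lambda|\bar V|$. Therefore
$$J\ge\lambda\psi'(m)|\bar V|^2-C\theta\lambda|\bar V|\min(|\Delta|,|\bar V|). \tag{13}$$

*Proof of (11).* Put $v=\beta+\sqrt\lambda|\bar V|$ and $\xi_S=(Q_S-Y_S)-(Q_S^*-Y_S^*)$. Telescoping, (5) and (6) give
$$|Y_S-Y_S^*|,\ |\dot Y_S|\lesssim v,\qquad|\xi_S|,\ |\dot\xi_S|\lesssim k^{-1/2}v .$$
Thus $\langle g,V\rangle=\beta^2+J+o(1)v^2$, and (13) gives (11).

*Proof of (12).* Let $\chi_S$ be the derivative of $q^{\otimes S}$ in the direction $V$. Grouping the terms differently,
$$\langle g,V\rangle=J+\langle\nabla\ell(q),q-q^*\rangle-\sum_Sc_S\big[\langle Z_S,\chi_S\rangle+\langle Q_S-Q_S^*,\dot E_S\rangle+\langle\xi_S,\dot Y_S\rangle\big].$$
Each term of $\dot Y_A$ retains a factor $\Delta^\top$, and $\|\bar V\|\lesssim1$. By (5) and (6),
$$|Z_S|,\,|\dot Y_S|\lesssim\sqrt\lambda|\Delta|,\qquad|\dot E_S|\lesssim k^{-1/2}\sqrt\lambda|\Delta| .$$
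Since $v\lesssim\sqrt{\lambda k}$, we also have $|\chi_S|,|\xi_S|\lesssim\sqrt\lambda$ and $|Q_S-Q_S^*|\lesssim\sqrt{\lambda k}$. The sum over $S$ is therefore $\lesssim\lambda|\Delta|$ in absolute value.

Next, $D\psi(m)\lesssim Dm^2\le|\Delta|^2$. So (9) and $\mathcal G\ge0$ imply $|q-q^\circ|\lesssim\sqrt\lambda|\Delta|$. By Lemma 3,
$$\langle\nabla\ell(q),q-q^*\rangle\ge\langle\nabla\ell(q),q^\circ-q^*\rangle\ge-2|q-q^\circ||q^\circ-q^*|,$$
and the last product is $\lesssim\lambda|\Delta|$. Both errors are $o(1)\lambda\sqrt D|\Delta|$. Now (13) and $|\bar V|\le2\sqrt D$ give (12). ∎

### A.2 Convergence of training

Put $\Lambda=k^{N+1}$, so that $\omega=\lambda/\Lambda$ and $\nu\Lambda\le1$. Every generator has $\|O\|\le\sqrt d$. The second and third derivatives of $\mathcal L$ therefore have norm $\lesssim d^N$ on the set of generators, and for large $k$ this is at most $\Lambda$.

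Write $W_t=O_t-O^\circ$ and $u_t=O_{t+1}-O_t$. When $O_t\ne O^*$, let $h_t=\langle g,V\rangle/|V|$, evaluated at $O_t$.

**Lemma 6.** If $h_t\ge20\delta$, then $|u_t|\ge\nu h_t/4$ and $\mathcal G_{t+1}-\mathcal G_t\ge|u_t|^2/(4\nu)$.

*Proof.* Let $\hat g=g+e_t$. The projection satisfies $\langle\nu\hat g-u_t,O-O_{t+1}\rangle\le0$ for every generator $O$. Taking $O=O^*$ gives
$$\nu\langle\hat g,V\rangle\le|u_t|\,(|V|+\nu|\hat g|).$$
Since $\nabla\mathcal L(O^*)=0$, we have $20\delta\le|g|\le\Lambda|V|$, so $\nu|\hat g|\le2|V|$. Also $\langle\hat g,V\rangle\ge0.95\,h_t|V|$. Hence $|u_t|\ge\nu h_t/4\ge5\nu\delta$.

Taking $O=O_t$ gives $\langle\hat g,u_t\rangle\ge|u_t|^2/\nu$. The gain therefore increases by at least
$$|u_t|^2/\nu-\delta|u_t|-\Lambda|u_t|^2/2\ \ge\ |u_t|^2/(4\nu).\qquad∎$$

*Proof of Theorem 1.* We first record a consequence of (9). For $\theta_0$ small enough,
$$\mathcal G>0\ \text{ and }\ |O-O^\circ|\le10^4\sqrt{\mathcal G/\lambda}\quad\Longrightarrow\quad\psi(m)\ge\frac{\mathcal G}{2\lambda D}. \tag{14}$$
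If also $m>0$, then $m\le\sqrt{\psi(m)}$, and so
$$\psi'(m)\ge2\psi(m)/m\ge2\sqrt{\psi(m)}\ge\sqrt{\mathcal G/(\lambda D)}. \tag{15}$$

**Step 1: leaving the saddle.** Put $\Gamma_t=(1+\nu\mu)^t$. Let $t_0$ be the first time with $\Gamma_t\ge\omega^{-6}$, so that $\Gamma_{t_0}\le2\omega^{-6}$. We claim that
$$|W_t-(I+\nu\mathcal H)^tW_0|\le\omega^3\varepsilon\Gamma_t\qquad(t\le t_0).$$
Suppose this holds at all times $i<t$. Then $|W_i|\le4\varepsilon\omega^{-6}\le4\omega^{12}$. The entries of $O^\circ$ are at least $1/(2\kappa^2k)$, so the projection is inactive. Hence $W_{i+1}=(I+\nu\mathcal H)W_i+\nu r_i$, with
$$|r_i|\le\delta+\Lambda|W_i|^2\le2\varepsilon\lambda\omega^4 .$$
Since $0\preceq I+\nu\mathcal H\preceq(1+\nu\mu)I$, the accumulated error is at most $2\varepsilon\lambda\omega^4\Gamma_t/\mu\le\omega^3\varepsilon\Gamma_t$. This proves the claim.

Put $\alpha=\Gamma_{t_0}\langle W_0,U\rangle\ge\omega\varepsilon\Gamma_{t_0}$. By Lemma 1, the component of $(I+\nu\mathcal H)^{t_0}W_0$ orthogonal to $U$ has norm at most
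$$\varepsilon(1+\nu\mu/4)^{t_0}\le\varepsilon\Gamma_{t_0}^{1/2}\le\omega^3\varepsilon\Gamma_{t_0}.$$
Thus $|W_{t_0}-\alpha U|\le2\omega^2\alpha$, where $\omega^{-5}\varepsilon\le\alpha\le2\omega^{12}$. Taylor's theorem gives $\mathcal G_{t_0}=(\mu/2+o(1)\lambda)\alpha^2$, and Lemma 1 gives $m_{t_0}>0$. So at $t=t_0$,
$$m_t>0,\qquad \mathcal G_t\ge\lambda\varepsilon^2,\qquad |W_t|\le600\sqrt{\mathcal G_t/\lambda}. \tag{16}$$

**Step 2: growth under the constraints.** Suppose (16) holds at time $t$ and $|W_t|\le\sqrt D/2$. Then $|\bar V|\ge\sqrt D/2$. By (12) and (15),
$$\langle g,V\rangle\ge\big(\tfrac14-600C\theta\big)\sqrt{\lambda D\mathcal G_t}\ge\tfrac16\sqrt{\lambda D\mathcal G_t}.$$
Hence $h_t\ge\sqrt{\lambda\mathcal G_t}/12\ge20\delta$. By Lemma 6, the increment $\gamma=\mathcal G_{t+1}-\mathcal G_t$ satisfies
$$\gamma\ge\frac{|u_t|^2}{4\nu}\ge\frac{|u_t|\sqrt{\lambda\mathcal G_t}}{192}\ge c\nu\lambda\mathcal G_t .$$
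It follows that
$$\sqrt{\mathcal G_{t+1}}-\sqrt{\mathcal G_t}\ge\tfrac13\min\big(\gamma/\sqrt{\mathcal G_t},\sqrt\gamma\big)\ge\sqrt\lambda\,|u_t|/600 .$$
So the last two conditions of (16) hold at time $t+1$.

For the sign, (14) and $\psi(m)\lesssim m^2$ give $|m_{t+1}|\gtrsim\sqrt{\mathcal G_{t+1}/(\lambda D)}$. On the other hand,
$$|m_{t+1}-m_t|\le|u_t|/\sqrt D\le2\sqrt\omega\,\sqrt{\mathcal G_{t+1}/(\lambda D)}.$$
Since $\omega=o(1)$, the sign does not change. Thus (16) holds at time $t+1$.

The gain grows geometrically during this step and never exceeds $\ell(q^*)\lesssim\lambda k$. There is therefore a time $t_1\le C(\nu\lambda)^{-1}\log(1/\varepsilon)$ at which (16) holds and $|W_{t_1}|>\sqrt D/2$. In particular,
$$\mathcal L(O^\circ)\ge\mathcal G_{t_1}\ge\mathcal G_*:=\lambda D/1200^2 .$$

**Step 3: convergence.** Let $\mathcal B$ be the set of generators with $\mathcal G\ge\mathcal G_*/2$. Each satisfies the hypothesis of (14), because $|O-O^\circ|\le2\sqrt D$. So $\psi(m)\ge c$ on $\mathcal B$. Since $m\ge-\kappa/D$, this forces $m>0$, and (15) gives $\psi'(m)\ge1/1700$.

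Write $V=\bar V+\mathbf 1z^\top$. Then $z=q^*-q-\bar V^\top p$, so
$$|V|^2\le(1+2\kappa)|\bar V|^2+2d\beta^2 .$$
Since $d\lambda\le1$, (11) gives $\langle g,V\rangle\ge c\lambda|V|^2$ on $\mathcal B$.

The same inequality holds along the segment from any $O\in\mathcal B$ to $O^*$. Indeed, the segment lies in $\mathcal R$, and $m$ moves linearly along it to $1$. Integrating along the segment gives
$$c\lambda|V|^2\le\mathcal L(O)\le\Lambda|V|^2/2\qquad(O\in\mathcal B). \tag{17}$$

Now let $O_t\in\mathcal B$. If $h_t\ge20\delta$, then Lemma 6 and the bound $h_t^2\ge c\lambda\omega\mathcal L(O_t)$ give
$$\mathcal L(O_{t+1})\le(1-c\nu\lambda\omega)\mathcal L(O_t).$$
Otherwise, including when $O_t=O^*$, we have $|O_t-O^*|\le C\delta/\lambda$. The next iterate is within $2|O_t-O^*|+\nu\delta$ of $O^*$, so
$$\mathcal L(O_{t+1})\le C\delta^2/(\lambda\omega)\le\mathcal G_*/2 .$$
In both cases $O_{t+1}\in\mathcal B$. By induction, for all $t\ge t_1$,
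$$\mathcal L(O_t)\le\max\big\{(1-c\nu\lambda\omega)^{t-t_1}\ell(q^*),\ C\delta^2/(\lambda\omega)\big\}. \tag{18}$$
Together with (17), this is the stated bound. Its second term is at most $\varepsilon^2\omega^7$, and the PER is zero whenever $|O_t-O^*|<1/2$. ∎

### A.3 Finite-sample convergence on random languages

We use three standard facts.

- For a vector $\mathbf g$ of independent signs and a matrix $A$, we have $|\mathbf g^\top A\mathbf g-\operatorname{tr}A|\le C(\sqrt x\,|A|+x\|A\|)$ with probability at least $1-2e^{-x}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- An $n_1\times n_2$ matrix with independent centered entries of sub-Gaussian norm at most $\sigma$ has norm at most $C\sigma(\sqrt{n_1}+\sqrt{n_2}+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5).
- The supremum of an $r$-linear form over a product of unit balls is at most twice its maximum over $1/(2r)$-nets. In dimension $n$, such a net needs at most $(1+4r)^n$ points.

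*Proof of Theorem 2.* We have $|Y_A^*|\le\kappa^{N/2}\sigma_0/d$, so Assumption 1 holds for small $\sigma_0$. Also $\lambda=wD\lesssim k^{-3}$. Define $\psi$ by
$$\lambda D\,\psi(x)=\sum_Ac_A\sigma_A^2(Dx)^{|A|}.$$
Its quadratic coefficient is one, and its other coefficients are nonnegative and bounded.

The hypothesis on the amplitudes gives
$$\sigma_A^2d^{|A|-1}\lesssim\lambda. \tag{19}$$
Each unfolding of $G_A$ has norm $\lesssim d^{(|A|-1)/2}$ with high probability. This proves the third condition of Assumption 2.

For the other two, write $r=|A|$ and
$$\rho_A(M_1,\dots,M_r)=\langle G_A,(M_1\otimes\dots\otimes M_r)G_A\rangle-\prod_i\operatorname{tr}M_i .$$
Then $R(M)=\sum_Ac_A\sigma_A^2\rho_A(\Pi M\Pi,\dots,\Pi M\Pi)$. All bounds below hold with probability $1-o(1)$.

*Hessian of the pair terms.* Let $G_j$ be the sign matrix for lag $j$. This Hessian has norm at most $2\|\Omega\|$, where
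$$\Omega=\sum_jw_j\big(G_j\otimes G_j-\mathbb E\,G_j\otimes G_j\big).$$
Let $\Omega'=\sum_jw_jG_j\otimes G_j'$, with independent copies $G'_j$. For every integer $l\ge1$ we have $\mathbb E\|\Omega\|^{2l}\le\mathbb E\|4\Omega'\|^{2l}$.

To see this, note that $\Omega$ contains only products of distinct signs. Choose a uniformly random subset of the signs, and keep the products whose first sign lies in it and whose second does not. The average of this partial sum over subsets is $\Omega/4$. For a fixed subset, the partial sum has the law of a conditional expectation of $\Omega'$. Applying Jensen's inequality twice gives the claim.

Next,
$$\mathbb E\operatorname{tr}(\Omega'\Omega'^\top)^l=\sum_{j_1,\dots,j_{2l}}w_{j_1}\cdots w_{j_{2l}}\big(\mathbb E\operatorname{tr}G_{j_1}G_{j_2}^\top\cdots G_{j_{2l}}^\top\big)^2 .$$
Each expectation on the right is nonnegative and, by Hölder's inequality, at most $d\,\mathbb E\|G_1\|^{2l}$. Bound one factor of each square in this way, and sum the other. For $l\le d$, the result is at most
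$$d^2\,\mathbb E\|G_1\|^{2l}\;\mathbb E\big\|\textstyle\sum_jw_jG_j\big\|^{2l}\le d^2\big(Cdw/\sqrt{N_{\rm eff}}\big)^{2l}.$$
Markov's inequality with $l=\lceil\log d\rceil$ gives $\|\Omega\|\le C\lambda/\sqrt{N_{\rm eff}}$.

*Hessian of the higher terms.* By (19), it suffices to show that $\rho_A=o(d^{r-1})$ uniformly when two arguments, say $M_1$ and $M_2$, have Euclidean norm at most one and the rest have operator norm at most one.

Apply Hanson–Wright on nets of size $e^{O(d^2)}$. For any given $\vartheta\le1$, uniformly over such arguments with $\|M_1\|\le\vartheta$,
$$|\rho_A|\lesssim d^{r/2}+\vartheta d^2 .$$
Taking $\vartheta=1$ settles the case $r\ge4$.

For $r=3$, split $M_1$ at the singular value $d^{-1/4}$. The part with small singular values contributes $\lesssim d^{7/4}$. The other singular values sum to at most $d^{1/4}$.

Let $G(x)$ be the contraction of $G_A$ with a unit vector $x$ in the slot of $M_1$. Hoeffding's inequality on nets gives $\sup_x\|G(x)\|\lesssim\sqrt d$. Hence, for unit vectors $x$ and $x'$,
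$$|\rho_A(xx'^\top,M_2,M_3)|\le\|G(x)\|\,\|G(x')\|\,|M_2||M_3|+d^{3/2}\lesssim d^{3/2}.$$
So this part also contributes $\lesssim d^{7/4}=o(d^2)$.

*Gradient at $M^*$.* The matrix $\nabla R(M^*)$ is symmetric, so it suffices to bound $x^\top\nabla R(M^*)x$ on a $1/4$-net of $9^d$ unit vectors. This quantity is a weighted sum of values of $\rho_A$ with one argument $\Pi xx^\top\Pi$ and all others $M^*$. We have $\|M^*\|\le\kappa$ and $|M^*|\le\kappa\sqrt d$.

Hanson–Wright, applied jointly to all lags, bounds the pair terms by $Cdw/\sqrt{N_{\rm eff}}$. For $r\ge3$ it gives $|\rho_A|\lesssim d^{r/2}=o(d^{r-1})$. By (19), the second condition of Assumption 2 follows. ∎

*Proof of Corollary 1.* Here $w_j$ is proportional to $N-j$, so $N_{\rm eff}\ge N/2$ and $\lambda\asymp k^{-3}$. For $N\ge N_0(\kappa)$, Theorem 2 supplies the assumptions of Theorem 1. Take $\nu=k^{-N-1}$, $\varepsilon=\omega^{18}$ and $\delta=\varepsilon\lambda\omega^4$.

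*Sampling error.* Let $\varrho=\|\hat P-P\|_1+\|\hat Q^*-Q^*\|_1$. Within one utterance, the frequency of an $N$-gram lies in $[0,1]$ and is unbiased. Its variance is therefore at most its mean, which gives $\mathbb E\varrho\le2\sqrt{d^N/n}$. So a polynomial $n$ makes $\varrho$ smaller than any prescribed inverse polynomial, with probability $1-o(1)$.

*Update error.* The entries of $K$ are bounded. After time $\eta$, we therefore have, in the supremum norm,
$$\big(b(f)-b(0)\big)/\eta=K\big(Q^*-Q(O_t)\big)+O(\eta+\varrho).$$
Each column of $\nabla_O\langle Q(O),\varphi\rangle$ has $\ell_1$ norm $\lesssim\|P\|_1\|\varphi\|_\infty$, and the same bound holds with $\hat P-P$ in place of $P$. Hence $|e_t|=O(\sqrt k(\eta+\varrho))$ for all $t$ simultaneously. This is at most $\delta$ for polynomial $n$ and $1/\eta$.

*Initialization.* The empirical loss differs from $\mathcal L$ by $O(\varrho)$ uniformly. Lemma 3 then gives $|\hat q-q^\circ|\lesssim\sqrt\varrho$, so we can ensure $|\mathbf 1\hat q^\top-O^\circ|\le\omega\varepsilon$. Theorem 1 then applies whenever $\langle\Xi,U\rangle\ge4\omega$.

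The variable $\langle\Xi,U\rangle$ is symmetric, and its absolute value is below $4\omega$ with probability $O(k\omega)=o(1)$. This proves the first claim. It also shows that Theorem 1 applies to one of the two runs with probability $1-o(1)$.

*Selecting a run.* By (18), that run has loss $o(\lambda)$ at a polynomial time $T$. The selected run therefore also has loss $o(\lambda)$. It lies in $\mathcal B$, and (17) shows that its PER is zero. ∎

### A.4 Training dynamic of a softmax generator

In this subsection $n=k-1$, and constants may depend on the language.

*Proof of Lemma 2.* We first prove that indecomposability is generic. By (4), the unigram distribution and the tensors $T_A$, one for each translation class, are smooth coordinates on positive stationary distributions. The matrices $C_1$ and $C_2$ are among these coordinates.

Fix $\dim\mathcal E=i$. The pairs $(\mathcal E,\mathcal F)$ form a variety of dimension $2i(n-i)$. If $\mathcal E\ne\mathcal F$, they impose
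$$2i(n-i)-\dim(\mathcal E\cap\mathcal F)^2>i(n-i)$$
independent linear conditions on each of $C_1$ and $C_2$. The pairs with $\mathcal E=\mathcal F$ form a variety of dimension $i^2$ and impose $2i^2$ conditions in total. In both cases the conditions outnumber the parameters. So the decomposable pairs $(C_1,C_2)$ lie in a proper algebraic subset, which has measure zero.

Now let $(C_j)$ be indecomposable. We use the following observation.

> (∗) Let $H$ be symmetric, with eigenvalues $h_1\ge\dots\ge h_n$ and $\operatorname{tr}H\ge0$. Suppose $h_i+h_l\le0$ whenever some $C_j$ has a nonzero $(i,l)$ entry in the eigenbasis of $H$. Then $H=0$.

To prove it, apply indecomposability to the spans of the first $i$ and the first $n-i$ eigenvectors. This gives $h_i+h_{n-i}\le0$ for $1\le i<n$. Summing gives $h_1+\dots+h_{n-1}\le0$. Hence $h_n\ge0$, and all eigenvalues vanish.

The solutions $\Sigma$ are the critical points of
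$$\varphi(\Sigma)=\sum_j\operatorname{tr}(\Sigma C_j\Sigma C_j^\top)-\log\det\Sigma .$$
In the eigenbasis of $H$,
$$\varphi(e^{tH})=\sum_{j,i,l}(C_j)_{il}^2\,e^{t(h_i+h_l)}-t\operatorname{tr}H .$$
For $H\ne0$, observation (∗) applied to $\pm H$ shows that this function of $t$ is strictly convex and tends to $+\infty$ as $t\to\infty$. By convexity along rays and compactness of the unit sphere, $\varphi>\varphi(I)$ outside a compact set. So $\varphi$ has a minimizer $\Sigma$.

The tuple $\tilde C_j=\Sigma^{1/2}C_j\Sigma^{1/2}$ is also indecomposable. Thus $\varphi$ is strictly convex along every curve $\Sigma^{1/2}e^{tH}\Sigma^{1/2}$ with $H\neq0$, and it has no other critical point. ∎

Define $\Phi(M)=\sum_j(\tilde C_jM\tilde C_j^\top+\tilde C_j^\top M\tilde C_j)$. This operator is self-adjoint and fixes $\Pi$, the identity of $\mathbf 1^\perp$.

**Lemma 7.** The largest eigenvalue of $\Phi$ is $1$, and it is simple. If $M^\top\tilde C_j+\tilde C_jM=0$ for all $j$, then $M=0$.

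*Proof.* We have
$$2|M|^2-2\langle M,\Phi(M)\rangle=\sum_j\big(|\tilde C_jM-M\tilde C_j|^2+|\tilde C_j^\top M-M\tilde C_j^\top|^2\big).$$
So all eigenvalues are at most one, and every fixed point of $\Phi$ commutes with all $\tilde C_j$ and $\tilde C_j^\top$. A fixed point that is not scalar has a proper complex eigenspace $\mathcal E$, which is invariant under these matrices. Then $\mathcal E$ and its annihilator contradict indecomposability.

For the second claim, multiply the given equation on the left by $\tilde C_j^\top$, multiply its transpose on the left by $\tilde C_j$, and sum. This gives $\Phi(M^\top)=-M$. The antisymmetric part of $M$ is then fixed by $\Phi$, so it is zero. Thus $M$ is symmetric and anticommutes with every $\tilde C_j$. Applying (∗) to $M$ or $-M$ gives $M=0$. ∎

*Proof of Theorem 3.* Relabel the speech units so that $O^*=I$. Uniqueness in Lemma 2 gives $\Sigma_X=\Sigma_Y=\Sigma$. With $M=\Sigma^{-1/2}\Pi O\,\Sigma^{1/2}$,
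$$\tilde{\mathcal L}=\tfrac12\sum_j|M^\top\tilde C_jM-\tilde C_j|^2,\qquad-\nabla_M\tilde{\mathcal L}=\Phi(M)-\Phi(MM^\top)M .$$

**An invariant line.** On the line $(\Theta,\zeta)=(x\Pi,0)$,
$$O=\alpha I+(1-\alpha)\mathbf 1\mathbf 1^\top/k,\qquad\alpha=\frac{e^x-1}{e^x+k-1},\qquad M=\alpha\Pi .$$
The negative gradient is $\alpha(1-\alpha^2)\Pi$, both in $M$ and in $O$. By the permutation symmetry of softmax, the gradient in the logits is also a multiple of $\Pi$. The gradient in $\Theta$ is then a multiple of $\Pi$, and the gradient in $\zeta$ is zero. So the line is invariant.

On the line, $\tilde{\mathcal L}$ is proportional to $(1-\alpha^2)^2$. The flow therefore takes $O$ to $I$ when $x>0$, and to $(\mathbf 1\mathbf 1^\top-I)/(k-1)$ when $x<0$.

**Approach to the line.** Near the origin, $M=\Theta/k$ to first order. The linearized flow is $\dot\Theta=\Phi(\Theta)/k^2$, $\dot\zeta=0$. By Lemma 7, its rate along the line is $\mu_1=k^{-2}$, and all other rates are at most some $\mu_2\in[0,\mu_1)$.

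Let $y$ be the signed component of $(\Theta,\zeta)$ along the line, and let $r$ be the distance to the line. In a ball of radius $r_0$ about the origin, invariance of the line gives
$$\dot r\le(\mu_2+Cr_0)\,r,\qquad|\dot y-\mu_1y|\le Cr_0(|y|+r).$$
The initial ratio $r/|y|$ does not depend on $\varepsilon$, and $y$ has the sign of $\langle\Theta_0,O^*\rangle$. Choose $r_0$ small in terms of this ratio. Then, inside the ball, $r/|y|$ decays at rate at least $(\mu_1-\mu_2)/2$, and $|y|$ grows at a rate between $\mu_1/2$ and $2\mu_1$.

As $\varepsilon\to0$, the exit time diverges, so the exit point converges to a point of the line. By continuous dependence on initial conditions, $O_t$ comes arbitrarily close to the corresponding limit found above. This proves the second claim. For the first, it remains to show that $I$ attracts nearby generators.

**Local convergence.** Write $V=I-O=\Pi V+\mathbf 1z^\top$. The off-diagonal entries of $V$ are nonpositive, so every entry of $z$ is at most $|\Pi V|$. The entries of $z$ sum to zero. Hence $|V|\asymp|\Pi V|\asymp|\Pi-M|$.

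By Lemma 7, the residuals $M^\top\tilde C_jM-\tilde C_j$ jointly have an injective derivative at $M=\Pi$. For generators near $I$, it follows that
$$\tilde{\mathcal L}\asymp|V|^2\asymp\langle-\nabla_O\tilde{\mathcal L},V\rangle .$$
The loss never increases, so a trajectory that comes close enough to $I$ stays in this neighborhood.

Moving the logits in the direction $\operatorname{diag}(1/O_{ii})$ moves $O$ with velocity $V$. Up to row constants, which softmax ignores, this direction comes from a bounded direction in $(\Theta,\zeta)$. Therefore $|\nabla_{\Theta,\zeta}\tilde{\mathcal L}|\ge c\tilde{\mathcal L}$, and $\frac{d}{dt}\tilde{\mathcal L}\le-c^2\tilde{\mathcal L}^2$. So $\tilde{\mathcal L}\to0$ and $O_t\to I$. ∎
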